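# Stability of Count Auto-regressive Networks with Exponential Link: Exact Criteria and Undecidability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The usual analysis of learning a network from one long count time series presupposes that the series has a stationary law. In this paper, we study when it does, for the Poisson and Conway-Maxwell Poisson *generalized linear auto-regressive processes* (GLARPs), whose log-mean is linear in the past counts. We assume throughout that no two positive weights leaving the same node at the same lag are equal.

When all weights are non-zero, we give a necessary and sufficient condition that holds for any number of lags and can be checked in linear time. With one lag and an arbitrary pattern of zeros, we give a necessary and sufficient combinatorial condition and show that checking it is PSPACE-complete. In both cases the process is either uniformly ergodic or almost surely grows like a tower of exponentials, and only the signs and the order of the weights decide which. With two lags and an arbitrary pattern of zeros, the existence of a stationary law is undecidable. The reduction prescribes only the signs and the order of the weights, and it works for every bias and dispersion.

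**Categories and Subject Descriptors**

G.3 [**Probability and Statistics**]: Time Series Analysis, Markov Processes

**Keywords**

Count Time Series, Generalized Linear Models, Latent Factors, Ergodicity

## 1. INTRODUCTION

Messages in a social network and spikes in a neural population are commonly recorded as counts in regular time bins. A standard model takes the logarithm of each expected count to be a linear function of the recent counts [15]. Bahadori, Liu and Xing [2] add hidden processes to this model and to its Conway-Maxwell (COM) Poisson extension, and describe the maximum likelihood estimate as the length of the series tends to infinity. Any such analysis needs the process to have a long-run distribution. This is far from automatic, because a large count is exponentiated each time it crosses an excitatory edge. Runaway activity in fitted models of this type is a recognized problem in neuroscience [5, 9].

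There are two common remedies. (1) One can restrict or change the model, by forbidding excitation [10] or by transforming the past counts [7, 11]. This leaves open which networks of the original model are stable. (2) One can make the bias very negative, as in the simulations of [2]. This makes runaway activity rare, but it was not shown to remove it. To our knowledge, no exact criterion was available for networks that mix excitation with inhibition.

We give exact criteria in two settings and show that no computable criterion exists in the next one. All three results assume that the positive weights leaving a node at a given lag are distinct, which holds for almost every choice of weights on any graph.

| Network | A stationary law exists iff | Cost of deciding |
|---|---|---|
| No zero weights, any number of lags | a successor map on the nodes has no cycle | linear time |
| Any graph, one lag | a map on ordered lists of nodes empties every list | PSPACE-complete |
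| Any graph, two lags | no computable criterion | undecidable |

The first two criteria do not involve the bias, the dispersion or the scale of the weights. In those settings a negative bias never stabilizes an unstable network, and neither does multiplying all weights by a small constant. Hidden processes, in contrast, can be decisive. With one lag, a single hidden process of global influence can stabilize any network. A single hidden process also suffices to make the problem PSPACE-hard when the observed network is sparse and purely inhibitory.

## 2. PRELIMINARIES AND RELATED WORK

**Notation.** There are $p$ nodes, observed and hidden together. The count of node $i$ at time $t$ is $x_i(t)$, and $\mathbf x(t)$ is the vector of all counts. We write $\exp_j$ for the $j$-fold iterate of the exponential function, with $\exp_0(x)=x$.

**Count Auto-regressive Processes.** Fix a dispersion $\nu>0$. Let $Q_\theta$ be the COM-Poisson law
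$$Q_\theta(k)\propto(\mu^k/k!)^\nu,\qquad k=0,1,2,\dots,$$
with $\mu$ chosen so that the mean is $e^\theta$. The Poisson law is the case $\nu=1$. In the GLARP with $K$ lags [2], the counts at time $t$ are independent given the past, and
$$x_i(t)\sim Q_{\theta_i(t)},\qquad \boldsymbol\theta(t)=\mathbf b+\sum_{\ell=1}^K A^{(\ell)}\mathbf x(t-\ell).\tag{1}$$
Node $j$ *excites* node $i$ at lag $\ell$ if $A^{(\ell)}_{ij}>0$, and *inhibits* it if $A^{(\ell)}_{ij}<0$. The network has **no ties** if the positive entries within each column of each $A^{(\ell)}$ are distinct.

**Stability.** The window $Y(t)=(\mathbf x(t),\dots,\mathbf x(t-K+1))$ is an irreducible, aperiodic Markov chain. We call the process *stable* if this chain has a stationary law. It is *uniformly ergodic* if it converges to that law in total variation, uniformly over initial states. A trajectory *explodes* if, for some $t_0$,
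$$\|Y(t)\|_\infty\ge \exp_{\lfloor (t-t_0)/K\rfloor}(1)\qquad\text{for all }t\ge t_0 .$$

**Stability Conditions for Count Models.** Zeger and Qaqish [16] observed that the scalar model with one lag cannot be stationary with a positive coefficient. Hall, Raskutti and Willett [10] treat Poisson networks with non-positive weights. Contraction conditions [4, 7] need a Lipschitz feedback, which Eq. (1) lacks. Gerhard, Deger and Truccolo [9] assess runaway excitation through a quasi-renewal approximation; see also [5]. Exact results with inhibition are scarce even for other links. Costa, Maillard and Muraro [6] obtain an almost complete classification for one node with two lags and a rectified linear link.

**Undecidability.** Gamarnik [8] used counter machines to show that stability of constrained random walks is undecidable. Baeumer and Kresin [1] recently proved undecidability of stationarity for signed ReLU Hawkes processes, which is the closest result to Theorem 3.4. We borrow the use of counter machines from this line of work, and we take from Blondel et al. [3] the idea of restarting the machine to cope with arbitrary initial states. Our construction differs in that counters are differences between heights of exponential towers, and restarts are triggered by the count noise itself.

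## 3. METHODOLOGY

In this section, we first treat networks without zero weights (Theorem 3.1). We then allow an arbitrary graph with one lag (Theorems 3.2 and 3.3), and finally with two lags (Theorem 3.4). Complete proofs are in the Appendix.

### 3.1 Dense Networks

Unpenalized estimates, and estimates with a dense low-rank part, typically have no zero entries. For such a network, call node $j$ a *sink* if all its outgoing weights are negative at all lags. Otherwise let $\ell(j)$ be the first lag at which $j$ excites some node, and define its *successor* by
$$\operatorname{succ}(j)=\arg\max_i A^{(\ell(j))}_{ij}.$$

**THEOREM 3.1.** *Suppose that all weights are non-zero and there are no ties. The following holds for every $K$, $\mathbf b$ and $\nu$. If iterating $\operatorname{succ}$ leads from every node to a sink, the process is uniformly ergodic. Otherwise it explodes almost surely from every initial state.*

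The condition takes $O(Kp^2)$ comparisons to check.

**Proof sketch.** There are two ideas.

1) A large count $n$ fluctuates by about $\sqrt n$, and this fluctuation enters later exponents. Cancellations therefore do not persist, and one count soon dominates the whole window.

2) A dominant count at node $j$ silences the network until lag $\ell(j)$, when $\operatorname{succ}(j)$ becomes dominant. A dominant sink erases the window.

### 3.2 Sparse Networks with One Lag

In a sparse network the largest count controls only its own children, so the ranking of all large counts matters. Let $K=1$ and $A=A^{(1)}$. A *list* is a possibly empty sequence of distinct nodes, to be read as the large counts in decreasing order. Algorithm 1 computes the next ranking.

> **Algorithm 1: The Cascade Map $\Phi$**
>
> **Input:** a list $L$.
>
> Start with an empty output list and all nodes unclaimed.
>
> **for** each $j$ in $L$, from first to last, **do**
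> - Let $j$ claim every unclaimed node $i$ with $A_{ij}\neq0$.
> - Append those with $A_{ij}>0$ to the output, in decreasing order of $A_{ij}$.
>
> **return** the output list $\Phi(L)$.

A list *dies* if some iterate of $\Phi$ sends it to the empty list.

**THEOREM 3.2.** *Suppose that $K=1$ and there are no ties. The following holds for every $\mathbf b$ and $\nu$. If every list dies, the process is uniformly ergodic. Otherwise it explodes almost surely from every initial state.*

This criterion involves exponentially many lists. No polynomial-time criterion exists unless P = PSPACE.

**THEOREM 3.3.** *For $K=1$ and integer weights with no ties, deciding stability is PSPACE-complete. It remains PSPACE-hard when a single node emits all the excitatory edges and every other node has at most two further parents.*

The hard instances have the form studied in [2]: a sparse network together with one process of global influence.

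### 3.3 Sparse Networks with Two Lags

**THEOREM 3.4.** *From any two-counter machine one can compute a signed graph with lags $1$ and $2$, and a consistent set of strict inequalities between its positive weights, with the following property. Take any weights that have these signs, satisfy these inequalities and have no ties. Take any $\mathbf b$ and $\nu$. Then the process is stable if the machine halts from zero counters, and transient if it does not.*

*In particular, stability is undecidable for Poisson GLARPs with $K=2$, $\mathbf b=\mathbf 0$ and integer weights with no ties.*

**Proof sketch.**

1) In two time steps, a count is exponentiated once along an edge of lag two, and twice along two edges of lag one. Choosing between these routes changes the difference between the heights of two towers by one. That difference serves as a counter.

2) The chain visits states that encode no valid computation. A timer, ignited by noise, grows faster than the controller and restarts the machine when it catches up. Catching up takes longer each time, so a halting machine eventually has time to halt and shut the network down.

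## 4. EXAMPLES

The following consequences are exact, and we report no simulations.

**An Excitatory-Inhibitory Pair.** Let $K=1$. Node 1 excites itself with weight $a$ and excites node 2 with weight $a'\ne a$, and node 2 inhibits node 1. If $a>a'$, the list $(1,2)$ is fixed by $\Phi$. If $a'>a$, both $(1)$ and $(1,2)$ map to $(2,1)$, which maps to $(2)$ and then to the empty list. So the pair is stable exactly when $a'>a$, whatever the strength of the inhibition.

**Random Networks.** Draw all weights independently from one continuous law, and let $\pi=\mathbb P(\text{weight}\le0)^{Kp}$. Independently across nodes, each node is a sink with probability $\pi$ and otherwise has a uniformly distributed successor. There are $\binom{p-1}{k-1}p^{p-k}$ rooted forests with $k$ roots on $p$ labeled nodes [14]. Theorem 3.1 therefore gives
$$\mathbb P(\text{stable})=\sum_{k=1}^p\binom{p-1}{k-1}p^{p-k}\,\pi^k\Big(\frac{1-\pi}{p}\Big)^{p-k}=\pi .$$
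For a law symmetric about zero, this is $2^{-Kp}$.

If $K=1$ and the law also has an atom at zero, $\pi$ remains an upper bound. Indeed, if the first member $j$ of $L$ excites some node, then $\Phi(L)$ begins with $\operatorname{succ}(j)$. So a cycle of $\operatorname{succ}$ still forces explosion.

**A Stabilizing Hidden Factor.** Take any network with $K=1$ and no ties. Add a hidden node $h$ that inhibits every node, itself included, and is the strongest excitatory target of every other node. A list that starts with $h$ dies in one step, and every other non-empty list maps to one that starts with $h$. The enlarged process is thus uniformly ergodic, however weak the inhibition.

**What a Negative Bias Does.** Consider a Poisson GLARP started at zero, with all $b_i\le-\beta<0$. Let $W>0$ bound the total excitatory weight entering a node. While all counts are at most $\beta/2W$, all means are at most $e^{-\beta/2}$. A Poisson variable of mean $\lambda$ is at least $k$ with probability at most $\lambda^k$. Hence some count exceeds $\beta/2W$ by time $T$ with probability at most $pTe^{-\beta^2/4W}$. A simulation can therefore look stationary for a very long time although the process explodes almost surely.

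**Structure Learning.** Under the assumptions of Theorem 3.1, suppose that $\operatorname{succ}$ has a cycle and that every $j$ on it inhibits node $i$ at lag $\ell(j)$. Start at zero. With positive probability, a node on the cycle produces a large count at time 1 and all other nodes stay silent. The proof of Theorem 3.1 shows that node $i$ then never fires, with positive probability. On the event that $i$ never fires, the law of the trajectory does not involve the weights leaving $i$. These weights therefore cannot be estimated consistently from one trajectory, even when every node is observed.

## 5. CONCLUSION

We studied the stability of Poisson and COM-Poisson GLARPs with no ties. For dense networks, and for arbitrary networks with one lag, stability is a combinatorial property of the signs and the order of the weights. It is easy to decide in the first case and PSPACE-complete in the second. For sparse networks with two lags it is undecidable. We have not classified networks with tied weights, and we do not know whether the bias can affect the stability of a sparse network with several lags.

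## Appendix

### Typical Trajectories

We first isolate one event of high probability on which large counts evolve predictably. The network has no ties throughout. The constants $c,C,\kappa$, and those in $O(\cdot)$, depend only on the weights, $\mathbf b$ and $\nu$. The parameter $R$ is always taken sufficiently large in terms of the same data.

**LEMMA A.1.** *Let $X\sim Q_\theta$.*

1. *$Q_\theta$ is stochastically increasing in $\theta$.*
2. *$Q_\theta(k)\le Ck^{-1/2}$ for all $\theta$ and all $k\ge1$.*
3. *For $u\ge1$, $\mathbb P(X>e^{\theta+u})\le e^{-u}$. If also $\theta\ge u$, then $\mathbb P(X<e^{\theta-u})\le Ce^{-u}$.*

*Proof.* We use the identity $Q_\theta(k)/Q_\theta(k-1)=(\mu/k)^\nu$. It gives a monotone likelihood ratio, and hence (1).

Let $k\ge4$ and $0\le j\le\sqrt k$. If $\mu\ge k$, then $Q_\theta(k+j)/Q_\theta(k)\ge(1+j/k)^{-\nu j}\ge e^{-\nu}$. If $\mu<k$, then $Q_\theta(k-j)/Q_\theta(k)\ge(1-j/k)^{\nu j}\ge e^{-2\nu}$. Summing over $j$ gives (2).

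The first bound in (3) is Markov's inequality. For $\mu\ge1$, the probabilities decay geometrically with ratio at most $1-c/\sqrt\mu$ as $k$ moves outward from $\mu\pm\sqrt\mu$. So $\mathbb E(X-\mu)^2\le C\mu$, and it follows that $\operatorname{Var}X\le Ce^\theta$ for $\theta\ge1$. Chebyshev's inequality gives $\mathbb P(X<e^{\theta-1})\le Ce^{-\theta}$, which implies the second bound. □

Put $\rho_t=R+t$. For $1\le\ell\le K$, let
$$f_{i,\ell}(t)=b_i+\sum_{m=\ell}^K\big(A^{(m)}\mathbf x(t+\ell-m)\big)_i$$
be the part of $\theta_i(t+\ell)$ that is known at time $t$. A trajectory is **typical** if the following hold for all $t\ge1$ and all indices.

- **(T1)** $x_i(t)\le e^{\theta_i(t)+\rho_t}$. If $\theta_i(t)\ge\rho_t$, then also $x_i(t)\ge e^{\theta_i(t)-\rho_t}$.
- **(T2)** Let $f$ be $f_{i,\ell}$ or $f_{i,\ell}-f_{i',\ell}$. If $f(t)$ has a non-zero coefficient on $x_j(t)$ and $x_j(t)\ge\rho_t^8$, then $|f(t)|\ge x_j(t)^{1/4}$.

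**LEMMA A.2.** *From every initial state, the trajectory is typical with probability at least $1-C/R$.*

*Proof.* By Lemma A.1, (T1) fails at time $t$ with probability at most $Ce^{-\rho_t}$.

For (T2), condition on the past and on the other counts at time $t$. Then $f(t)=\alpha x_j(t)+\beta$, where $\alpha\ne0$ belongs to a fixed finite set. The bad values are the $k\ge\rho_t^8$ with $|\alpha k+\beta|<k^{1/4}$. If there are any, let $k_0$ and $k_1$ be the least and the greatest. Then $|\alpha|(k_1-k_0)\le2k_1^{1/4}$. Hence $k_1\le2k_0$, and there are at most $Ck_0^{1/4}$ bad values. Their total probability is at most $Ck_0^{-1/4}\le C\rho_t^{-2}$. Summing over $t$ and the indices proves the lemma. □

Write $x\ll y$ if $Rx\le y$. A count at time $t\ge0$ is **large** if it is at least
$$\Lambda_t=\exp\big(\rho_t^{\,8^{K+1}}\big).$$
The *inputs* of $x_i(t)$ are the counts $x_j(t-\ell)$ with $A^{(\ell)}_{ij}\ne0$. A large input exceeds $\rho_t^2$.

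**LEMMA A.3.** *There is a constant $\kappa\ge2$ such that every typical trajectory obeys the following rules.*

- **(a)** *If an excitatory input $m\ge\rho_t^2$, of weight $a$, is $\gg$ every other input, then $\log x_i(t)=(a+O(1/R))\,m$. In particular, $e^{m/\kappa}\le x_i(t)\le e^{\kappa m}$.*
- **(b)** *If an inhibitory input $m\ge\rho_t^2$ is $\gg$ every excitatory input, then $x_i(t)=0$.*
- **(c)** *If all excitatory inputs are at most $m$, where $m\ge\rho_t$, then $x_i(t)\le e^{\kappa m}$.*
- **(d)** *If $t>K$ and $x_i(t)$ is large, then every other count at time $t$ is either $\ll x_i(t)$ or $\gg x_i(t)$.*

*Proof.* Rules (a)–(c) follow directly from (T1). In (b), $\theta_i(t)<-\rho_t$, so the integer $x_i(t)$ is less than one.

For (d), fix $i'\ne i$ and write $\rho=\rho_t$. By (T1), $\theta_i(t)\ge\rho^{8^{K+1}}-\rho$. So some excitatory input of $x_i(t)$ exceeds $\rho^{8^K}$. Since there are no ties, its weights into $i$ and $i'$ differ. We may therefore take the least $\ell$ for which some $j$ has $A^{(\ell)}_{ij}\neq A^{(\ell)}_{i'j}$ and $x_j(t-\ell)\ge\rho^{8^\ell}$. By (T2) at time $t-\ell$,
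$$|f_{i,\ell}(t-\ell)-f_{i',\ell}(t-\ell)|\ge\rho^{2\cdot8^{\ell-1}}.$$
The shorter lags contribute at most $C\rho^{8^{\ell-1}}$ to $\theta_i(t)-\theta_{i'}(t)$. Hence $|\theta_i(t)-\theta_{i'}(t)|\ge3\rho$. By (T1), the two counts differ by a factor of at least $e^\rho\ge R$. □

We write $m\leadsto m'$, and speak of a *step*, when $e^{m/\kappa}\le m'\le e^{\kappa m}$. We use the following consequences of (a) without further comment.

- A count driven by a large input is large, and is $\gg$ that input.
- Counts driven by the same large input are ordered by their weights, with $\gg$ between them.
- If $m\ll m'$ and $m'$ is large, then $e^{\kappa m}\ll e^{m'/\kappa}$.

For $m\ge R$, a step $m\leadsto m'$ gives $m'/2\kappa\ge e^{m/2\kappa}$ and $2\kappa m'\le e^{2\kappa m}$. So $j$ steps from $m_0\ge R$ lead to a value $m_j$ with
$$\exp_j(m_0/2\kappa)\le m_j\le\exp_j(2\kappa m_0).\tag{2}$$
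Each half of (2) uses only the corresponding half of the definition of a step.

**LEMMA A.4.** *Let $B$ be a finite set of states and $N$ an integer.*

1. *If every typical trajectory visits $B$ by time $N$, the process is uniformly ergodic.*
2. *If every typical trajectory visits $B$ by time $N$ or explodes, and explosion has positive probability from some state, then it has probability one from every state.*

*Proof.* A trajectory is typical with probability at least $1/2$.

(1) From any state of $B$, the next $N+K$ count vectors are all zero with probability at least some $\varepsilon>0$. So $\mathbb P(Y(N+K)=\mathbf 0)\ge\varepsilon/2$ from every initial state. This is Doeblin's condition.

(2) By irreducibility, the probability of explosion is at least some $\varepsilon>0$ on $B$, and hence at least $\varepsilon/2$ everywhere. Explosion is a shift-invariant event, so its conditional probability given the past never falls below $\varepsilon/2$. By Lévy's zero-one law it occurs almost surely. □

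### Proof of Theorem 3.1

Consider a typical trajectory. Say that node $j$ *leads* at time $t$ if $x_j(t)$ is large and is $\gg$ every other entry of $Y(t)$.

Suppose that $j$ leads at time $t$. Since no weight vanishes, $x_j(t)$ is an input of every count during the next $K$ time steps. If $j$ is a sink, rule (b) gives $Y(t+K)=\mathbf 0$. Otherwise rule (b) makes all counts vanish strictly between $t$ and $t+\ell(j)$. At time $t+\ell(j)$, the nodes that $j$ inhibits at that lag vanish, and rule (a) shows that $\operatorname{succ}(j)$ leads. So a leader whose successors reach a sink produces the zero state within $pK$ time steps. Any other leader produces an explosion, by (2).

It remains to obtain a leader from an arbitrary initial state. Call $t\ge1$ a *burst* if the greatest count $n$ at time $t$ is large. If there is no burst at times $1,\dots,K$, then $Y(K)$ lies in the finite set $B=\{Y:\|Y\|_\infty\le\Lambda_K\}$.

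Suppose that $t$ is a burst, that $\ell\le K$, and that all counts strictly between $t$ and $t+\ell$ vanish. Then $\theta_i(t+\ell)=f_{i,\ell}(t)$, and (T2) gives $|\theta_i(t+\ell)|\ge n^{1/4}$ for every $i$. By (T1), each $x_i(t+\ell)$ is either zero or at least $\exp(n^{1/4}/2)$. So either $Y(t+K)=\mathbf 0$, or the next non-zero count vector occurs within $K$ time steps and is a burst whose maximum is $\gg n$.

Starting from a burst at a time $t\le K$, we therefore reach either the zero state or $K$ further bursts by time $K+K^2$. The last of these bursts occurs after time $K$, and the rest of its window consists of zero vectors and earlier bursts. By rule (d), it has a leader.

Now apply Lemma A.4 with $N=K+K^2+pK$. If every node leads to a sink, part (1) applies. Otherwise, start from a state in which a node on a cycle of $\operatorname{succ}$ leads. Every typical trajectory from this state explodes, so part (2) applies. □

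### Proof of Theorem 3.2

Say that a list $L$ *leads* at time $t$ if each of its members is large, is $\gg$ every later member, and is $\gg$ every node outside $L$. We claim that on a typical trajectory $\Phi(L)$ then leads at time $t+1$. This is trivial if $L$ is empty, so let $m$ be the smallest count in $L$.

If $j$ claims $i$, then $x_j(t)$ is $\gg$ every other input of $x_i(t+1)$. If $A_{ij}<0$, rule (b) gives $x_i(t+1)=0$. If $A_{ij}>0$, rule (a) applies. The members of $\Phi(L)$ are therefore large, are at least $e^{m/\kappa}$, and are separated in the order given by Algorithm 1. An unclaimed node has all its inputs outside $L$, so by rule (c) its count is at most $e^{\kappa m/R}\ll e^{m/\kappa}$. This proves the claim.

Rule (c) also shows that if all counts outside $L$ are at most $M\ge\rho_{t+1}$, then all counts outside $\Phi(L)$ are at most $e^{\kappa M}$ at time $t+1$.

By rule (d), the large counts at time 2, sorted in decreasing order, form a leading list $L$. All other counts are below $\Lambda_2$. Let $N_0$ be the number of lists. If $L$ dies, it does so within $N_0$ iterations. Then $\mathbf x(N_0+2)$ lies in a finite set that does not depend on the initial state. If $L$ does not die, the lower bound in (2), applied to the smallest member, shows that the trajectory explodes.

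If every list dies, Lemma A.4(1) applies. Otherwise, start from a state led by a list that does not die, and apply Lemma A.4(2). □

### Proof of Theorem 3.3

There are at most $(p+1)!$ lists. In polynomial space we can enumerate them and iterate $\Phi$ that many times on each. By Theorem 3.2, stability is in PSPACE.

For hardness, consider the following problem. Given a circuit for a map $F:\{0,1\}^n\to\{0,1\}^n$, decide whether every orbit of $F$ contains a vector whose first bit is 1. This problem is PSPACE-hard. Given a polynomial-space decider and its input, let $F$ act on a flag, a configuration and a cyclic clock whose period exceeds the running time. The map advances the configuration, leaving halted or invalid ones unchanged, and resets it to the initial configuration whenever the clock wraps around. The flag is the first bit, and it is set exactly when the configuration accepts. If the decider accepts, every orbit eventually sets the flag. Otherwise the orbit of the initial configuration never does.

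Encode each bit by two complementary wires. Then $F$ is computed by a layered circuit of AND and OR gates with fan-in at most two. Replace each layer by two layers of NOR gates, using
$$\mathrm{OR}(a,b)=\mathrm{NOR}(\mathrm{NOR}(a,b)),\qquad \mathrm{AND}(a,b)=\mathrm{NOR}(\mathrm{NOR}(a),\mathrm{NOR}(b)).$$
Identify the output layer with the input layer, which gives a ring of depth $D$. For each complementary pair in the input layer, add NOR gates that compute its NOR and its AND. Call these outputs, and the positive wire of the first bit, *alarms*.

The network has a node for each gate and one more node $s$. Each gate is inhibited by its inputs, and $s$ is inhibited by the alarms, all with weight $-1$. Node $s$ excites itself with weight 1 and the gates with weights $2,\dots,p$.

A list without $s$ dies at once. Suppose that a list never dies. Then every iterate contains $s$, and from the first iterate on, $s$ comes last. When $s$ is last, a gate belongs to the next list exactly when none of its inputs belongs to the current one. Moreover, $s$ remains exactly when no alarm is present. So the gates evolve as a synchronous NOR network in which no alarm fires. The input layer therefore always encodes a vector $\mathbf y(t)$ with first bit 0, and $\mathbf y(t+D)=F(\mathbf y(t))$.

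Conversely, suppose that some orbit of $F$ always has first bit 0. Then so does a periodic orbit $(\mathbf y_k)_{k\in\mathbb Z}$. Let the input layer encode $\mathbf y_{\lfloor t/D\rfloor}$ at time $t$. This determines a run of the NOR network without alarms, and hence a list that never dies. By Theorem 3.2, the network is stable exactly when every orbit of $F$ sets the first bit. □

### Proof of Theorem 3.4

#### The construction

It is undecidable whether a two-counter machine halts from zero counters [13]. Rewrite the machine as a flowchart in which each state records which counters are empty and carries one of the following actions, for $k\in\{1,2\}$.

- $\mathrm{open}_k$ sets the empty counter $k$ to 1.
- $\mathrm{up}_k$ and $\mathrm{down}_k$ change the non-empty counter $k$ by $+1$ and $-1$.
- $\mathrm{test}_k$ follows each $\mathrm{down}_k$ and occurs nowhere else. It still records $k$ as non-empty. It has a *zero* successor and a *positive* successor, and these have no other predecessor.
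- idle, start and halt change nothing. The single start state records both counters as empty and has no predecessor. The single halt state has no successor.

States with action open or up are *fast*, and all others are *slow*. By inserting idle states, we ensure that no fast state follows another. A state *boosts* counter $k$ if its action is $\mathrm{down}_k$, or if it is fast, acts on the other counter, and records $k$ as non-empty.

The network has main nodes and auxiliary nodes. Edges between two main nodes have lag two, and all other edges have lag one.

| Main node | Excited by | Inhibited by |
|---|---|---|
| source $u_0$ | $u_0,v_0$ | $g_{\rm halt}$ |
| counter $u_k$, $k=1,2$ | $u_k,v_k,y_k$ | $w_k$; gates of states that record $k$ as empty and do not open it |
| timer $u_3$ | $u_3,v_3$ | $w_3$ |
| guard $d$ | $u_0,v_0$ | none |
| brake $z$ | $v_0$ | none |
| gate $g_{\rm start}$ | $u_0,v_0$ | $s_3$ |
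| gate $g_a$, $a\neq{\rm start}$ | $u_0,v_0$ | $w_3$; $q_{a'}$ for each $a'$ that is not a predecessor of $a$; $s_k$ if $a$ is a zero successor of $\mathrm{test}_k$; $w_k$ if it is a positive one |

| Auxiliary node | Excited by | Inhibited by |
|---|---|---|
| booster $v_0$ | $u_0$ | $z$; gates of slow states |
| booster $v_k$, $k=1,2$ | $u_k$ | gates of states that do not boost $k$ |
| booster $v_3$ | $u_3$ | none |
| seed $y_k$, $k=1,2$ | $u_0$ | gates of states that do not open $k$ |
| sensor $w_k$, $k=1,2,3$ | $u_k$ | $d$ |
| sensor $s_k$, $k=1,2,3$ | $d$ | $u_k$ |
| relay $q_a$ | $g_a$ | none |

The required inequalities order the targets of a node by weight.

- From $u_0$ at lag two, and from $v_0$: every gate $>d>u_0$.
- From $v_0$: also $z>u_0$.
- From $u_0$ at lag one: $v_0>y_1,y_2$.
- From $u_k$ at lag one, for $k=1,2,3$: $w_k>v_k$.

*Round* $n$ consists of the main nodes at time $2n$ and the auxiliary nodes at time $2n+1$. The main counts at even times form an irreducible Markov chain $Z(n)$. The counts of the opposite parity follow the same rules independently. If $Z$ has a stationary law, then two independent stationary copies, offset by one time step, form a stationary GLARP. It is therefore enough to study rounds. We use the name of a node for its count in the current round, and a prime for the next round.

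#### Rounds on a typical trajectory

**Sensors.** Suppose that $u_0$ is large and $u_0\ll d$, and let $k\in\{1,2,3\}$. Rules (a)–(c) give the following.

- If $u_k\ll d$, then $w_k=0$ and $s_k\gg u_0,v_0$.
- If $u_k\gg d$, then $s_k=0$ and $w_k\gg u_0,v_0$. Moreover, $w_k$ is $\gg$ every excitatory input of $u_k'$, so $u_k'=0$. For the input $v_k$ this uses (T1) and the order of the weights.

**The source.** Let $n\ge2$ and let $u_0$ be large. By rule (d), every other main count is $\ll u_0$ or $\gg u_0$. If $g_{\rm halt}\gg u_0$, then $v_0=0$ and $u_0'=0$. Otherwise the source *survives*, in one of two ways.

- In a slow round, $v_0=0$ and $u_0\leadsto u_0'$.
- In a fast round, $u_0\leadsto v_0\leadsto u_0'$. Then $z'\gg u_0'$, so the next round is not fast.

In both cases $u_0'$ is large and $u_0'\ll d'$. The counts $u_0'$ and $d'$ arise from $u_0$ by the same number of steps.

**Gaps.** Say that $(x,y)$ has *gap* $m\ge0$ with *slack* $\lambda$ if
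$$\exp_{m-1}(\lambda x)\le y\le\exp_m(x/\lambda),$$
where the left inequality is omitted for $m=0$. Suppose that this holds with $x$ large, $m\ge1$ and $2\kappa\le\lambda\le R$.

- **(G1)** If $y\leadsto y'$, then $(x,y')$ has gap $m+1$ with slack $\lambda/\kappa$. This follows from the inequality $\exp_j(\kappa\xi)\ge\kappa\exp_j(\xi)$ for $\xi\ge1$.
- **(G2)** If $x\leadsto x'$, then $(x',y)$ has gap $m-1$ with slack $R$. This follows from $Rx'\le e^{2\kappa x}\le e^{\lambda x}$ and $x'/R\ge e^{x/2\kappa}\ge e^{x/\lambda}$.

Now let a pair have gap $m\ge1$ with slack $R$. Suppose that $y$ makes $i$ steps and $x$ makes $j$ steps, where $i,j\in\{1,2\}$. Applying (G1) $i$ times and then (G2) $j$ times, with $R\ge2\kappa^3$, shows that
$$\text{the new pair has gap } m+i-j \text{ with slack } R.\tag{3}$$

**Regular rounds.** A round is *regular* for the configuration with state $a$ and counter values $c_1,c_2$ if the following hold. The source is large, $u_0\ll d\ll g_a$, all other gates are zero, and $z\ll u_0$ if $a$ is fast. In addition, for $k=1,2$:

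- if $c_k\ge1$, then $u_k$ is large and $(u_k,u_0)$ has gap $c_k$ with slack $R$;
- if $c_k=0$ and the action is $\mathrm{test}_k$, then $u_k\gg d$;
- if $a={\rm start}$, then $u_k\ll d$ or $u_k\gg d$;
- in all other cases, $u_k=0$.

**Claim 1.** *If a round is regular, its state $a$ is not halt, and $u_3\ll d$, then the next round is regular for the next configuration of the flowchart.*

*Proof.* The only non-zero gate is $g_a$, so the source survives and the round is fast exactly when $a$ is fast. After a slow round, $z'\ll u_0'$ by rule (c).

We next check the gates. We have $q_a\gg u_0,v_0$, while every other relay is $\ll u_0$ by rule (c). Also $w_3=0$, and $s_3$ silences the start gate. So only successors of $a$ can be active in the next round. If $a$ is a test, the active one of $s_k,w_k$ silences the wrong successor. The correct successor obeys rule (a), and the order of the weights gives $u_0'\ll d'\ll g'$ for its gate $g$.

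It remains to check each counter $k$.

*Case $c_k\ge1$.* Then $u_k\ll d\ll g_a$, so $w_k=y_k=0$. The counter makes two steps if it is boosted and one step otherwise. By (3), the gap rises by one under $\mathrm{up}_k$, falls by one under $\mathrm{down}_k$, and is otherwise unchanged. If it falls to zero, then (3) with $d'$ in place of $u_0'$ gives $u_k'\gg d'$.

*Case $c_k=0$ with action $\mathrm{open}_k$.* Both $y_k$ and $v_0$ are driven by $u_0$. By the order of the weights, $Ry_k\le v_0\le y_k^{\kappa^2}\le e^{y_k/R}$. So $(y_k,v_0)$ has gap 1 with slack $R$. Since $u_k=v_k=w_k=0$, we have $y_k\leadsto u_k'$. As $v_0\leadsto u_0'$, (3) preserves the gap.

*Case $c_k=0$ with any other action.* If $u_k\gg d$, the sensor $w_k$ gives $u_k'=0$. Otherwise $u_k\ll g_a$, and $g_a$ silences $v_k$, $y_k$ and $u_k'$. □

**Claim 2.** *Suppose that in a round $n\ge2$ the source is large and survives, and $u_0\ll d\ll u_3$. Then $u_3'=0$, and the next round is regular for the initial configuration.*

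*Proof.* The sensor $w_3$ silences the timer and every gate except $g_{\rm start}$. Since $s_3=0$, rule (a) gives $u_0'\ll d'\ll g_{\rm start}'$. The condition on $u_1'$ and $u_2'$ follows from rule (d). □

We call such a round a *restart*.

#### A machine that does not halt

Begin with a regular round for the initial configuration, with $u_1=u_2=u_3=0$. By rule (c), we can take $u_0$ so large that $u_3\ll d$ in rounds 0 and 1 of every typical trajectory. In later rounds, rule (d) gives $u_3\ll d$ or $u_3\gg d$. By Claims 1 and 2, every round is then regular for a configuration reachable from the initial one. The halt state never occurs, and $u_0\to\infty$. This has positive probability by Lemma A.2, so the irreducible chain $Y$ is transient.

#### A machine that halts

Suppose that the flowchart reaches halt after $\tau$ transitions. Define
$$H(x)=\min\{j\ge0:\exp_j(1)\ge x\},\qquad V(Z)=H(u_0),\qquad \mathcal D=\{Z:u_0\le\Lambda_4\}.$$
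Let $n^*$ be the first round $n\ge2$ with $Z(n)\in\mathcal D$. On a typical trajectory the source is large in all rounds $2\le n<n^*$, because a large source either survives or drops to zero. Below, $C_R$ denotes constants that may also depend on $R$.

**Step 1: from every initial state $Z$,**
$$\mathbb P\big(n^*>2V(Z)+C_R\big)\le C/R.\tag{4}$$

Let $n_0=2\tau+3$, and let $n_1$ be the first round $n\ge n_0$ with $u_3\ge\Lambda_0$. Whenever $w_3=0$, the log-mean of $u_3'$ is at least its bias. By Lemma A.1(1), the conditional probability that $u_3'\ge\Lambda_0$ is then at least some $\varepsilon_R>0$. Choose $N_R$ with $(1-\varepsilon_R)^{N_R}\le1/R$. We discard three events, each of probability at most $C/R$:

- the trajectory is not typical;
- $w_3=0$ and $u_3'<\Lambda_0$ in each of the $N_R$ rounds starting at $n_0$;
- $n_1<\infty$, and the trajectory from the stopping time $2n_1$ on, with its clock reset to zero, is not typical.

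In the rest of this step we may assume that $n^*$ has not yet occurred, since otherwise we are done.

*The timer ignites.* In rounds $n_0\le n<n_1$ we have $u_3<\Lambda_0\le u_0\ll d$, so $w_3=0$. Hence $n_1\le n_0+N_R$. By rule (c), $h:=H(2\kappa u_0(n_1))\le V(Z)+C_R$.

*The timer catches up.* Let $N$ be even, and suppose that none of the rounds $n_1,\dots,n_1+N$ is a restart. In these rounds $u_3\ll d$ by rule (d), so $w_3=0$. The timer is large for the reset clock, so it makes two steps per round. The source makes at most three steps in any two consecutive rounds. By (2),
$$\exp_{2N}(1)\le u_3(n_1+N)\le d(n_1+N)\le\exp_{3N/2+h}(1)$$
for $N\ge2$. Thus $N\le2h$, and a restart occurs in some round $n_2$ with $n_1\le n_2\le n_1+2h+2$.

*The machine has time to halt.* The timer is zero in round $n_2+1$. Let $\rho=\rho_{2n_2+2\tau+2}$. By rule (c) and (2), the timer is at most $\exp_{2\tau}(2\kappa\rho)$ through round $n_2+\tau$. The source was large in round $n_2-2\tau\ge2$, so it was at least $4\kappa^2\rho$ there, for $R$ sufficiently large. It has made at least $2\tau$ steps since. By (2), it is at least $\exp_{2\tau}(2\kappa\rho)$ from round $n_2$ on. Hence $u_3\le u_0\ll d$ in rounds $n_2+1,\dots,n_2+\tau$.

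By Claim 1, round $n_2+\tau+1$ is regular in the halt state, and the source is zero one round later. This proves (4).

**Step 2: the mean return time to $\mathcal D$ is bounded on $\mathcal D$.**

If all excitatory inputs of a count $x$ are at most $m$, its conditional mean is at most $\exp_{H(m)+C}(1)$. By Markov's inequality, $H(x)>H(m)+C+j$ has conditional probability at most $2^{-j}$. Apply this to $v_0$ and then to $u_0'$. The increase of $V$ in one round has $L^2$ norm at most a constant $C_0$, which does not depend on $R$.

Run the chain in consecutive attempts. An attempt that starts at $Z$ lasts $N(Z)=2V(Z)+C_R$ rounds, with the constant from (4) taken to be an integer. It *fails* if it does not visit $\mathcal D$ from its second round on. By (4), this has probability at most $\delta=C/R$. Let $\tilde Z$ be the state at the end of the attempt. The Cauchy-Schwarz and Minkowski inequalities give
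$$\mathbb E\big[N(\tilde Z)\,\mathbf 1_{\rm fail}\big]\le2\sqrt\delta\,\big(V(Z)+C_0N(Z)\big)+\delta C_R\le N(Z)/2$$
for $R$ sufficiently large. Summing over the attempts, the mean time to return to $\mathcal D$ is at most $2N(Z)$. This is bounded on $\mathcal D$.

**Step 3: from $\mathcal D$, the zero state is reached with uniformly positive probability.**

Start in $\mathcal D$ and consider a typical trajectory. The source, the guard, the brake, the gates, the seeds and $v_0$ are excited only by $u_0$ and $v_0$. By rule (c), they are bounded in rounds 1 and 2 by a constant $M\ge\Lambda_4$ that does not depend on the initial state.

Let $k\in\{1,2,3\}$. If $u_k(1)\ge RM$, then $w_k$ is $\gg$ every excitatory input of $u_k(2)$, as in the analysis of the sensors, and so $u_k(2)=0$. Otherwise rule (c) bounds $u_k(2)$ by a constant. Hence $Z(2)$ lies in a fixed finite set with probability at least $1/2$. It follows that
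$$\inf_{Z\in\mathcal D}\mathbb P_Z\big(Z(3)=\mathbf 0\big)>0.$$

Thus $\mathcal D$ is a small set. An irreducible chain is positive recurrent if it has a small set on which the mean return time to that set is bounded [12, Chapter 10]. By Step 2, $Z$ has a stationary law, and the GLARP is stable.

Finally, integer weights that satisfy the inequalities and have no ties can be computed from the machine. A procedure deciding stability would therefore decide the halting problem. □
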